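# The Width a ReLU Classifier Needs to Estimate Gaussian Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The CCMI method estimates mutual information (MI) by inserting the logit of a ReLU classifier into the Donsker–Varadhan formula. Its authors show that a linear classifier fails on correlated Gaussians. We determine, up to an absolute constant factor, how wide a classifier of any given depth must be to succeed. Take $d$ independent Gaussian pairs with correlation $\rho$, and networks with $L$ hidden layers of width $m\ge 24d$ and unrestricted weights. The least bias attainable with unlimited data is $d\rho^2(\kappa d/m)^{4L}$, where $\kappa$ lies between two absolute constants. For a bias $\epsilon\le d\rho^2/4$, the necessary and sufficient width is of order $d(d\rho^2/\epsilon)^{1/(4L)}$. The lower bound holds for every training procedure, and for $d\ge2$ it survives arbitrary recalibration of the output. For Gaussian conditional mutual information, we show that a difference of two optimized MI estimates can be far more biased than an estimate that uses an exact generator. The proof applies interior-point barriers to the linear regions of the network. It also gives the sharp dependence on dimension of the width needed to approximate the squared norm in mean square.

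## 1 Introduction

Mutual information and conditional mutual information (CMI) are both KL-divergences:

$$I(X;Y)=D_{KL}\big(p(x,y)\,\|\,p(x)p(y)\big),\qquad I(X;Y|Z)=D_{KL}\big(p(x,y,z)\,\|\,p(x,z)p(y|z)\big).$$

Mukherjee, Asnani and Kannan (2019) estimate such divergences by training a ReLU network to separate samples of the two distributions. Their method, CCMI, stays accurate in experiments where $X$ and $Y$ are scalar and $Z$ has a hundred coordinates.

Their theory treats the size of the classifier at two extremes. Their Lemma 1 shows that a linear classifier fails on a pair of correlated Gaussians. Their consistency theorem invokes universal approximation, which gives no bound on the network. We study the range between these extremes on the same example, in every dimension.

### 1.1 Prior Art

McAllester and Stratos (2020) and Song and Ermon (2020) identify limitations of variational MI estimators that come from the number of samples. The limitation studied here remains when samples are unlimited.

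Sreekumar and Goldfeld (2022) bound the error of shallow neural divergence estimators by $O(m^{-1/2}+n^{-1/2})$, with $m$ neurons and $n$ samples from smooth, compactly supported distributions. They also give upper bounds for Gaussians. Restrictions of a linear-algebraic kind are understood: Dwivedi et al. (2022) study the Gaussian divergence retained by a projection, and Gulati et al. (2026) study the embedding dimension of a critic. A rank argument says nothing once the width exceeds the input dimension.

The closest lower bounds come from approximation theory. Safran and Shamir (2017) prove that a ReLU network of depth $\ell$ and width $m$ has mean squared error at least $c\lambda^2(2m)^{-4\ell}$ for a $\lambda$-strongly convex function on the unit cube. Yarotsky (2017) and Liang and Srikant (2017) obtain related bounds in the uniform norm. These proofs restrict the network to lines, so they gain nothing from dimension.

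For uniform error one can instead count full-dimensional linear regions (see, for example, Lai et al. 2026). For average error such a count is lossy, because it controls the volume of a region but not its shape. For the uniform distribution on a centered cube with identity covariance, $\operatorname{Var}|x|^2=4d/5$. On the ball with identity covariance it is $4d/(d+4)$. An argument that treats the two alike loses a factor of order $d$, and at fixed $\rho$ the information being estimated is itself only of order $d$.

This leaves the following question: ***at a given width and depth, how much of the information must a classifier miss?***

### 1.2 Our Contribution

**A sharp law for the bias.** For correlated Gaussians we give upper and lower bounds that match up to an absolute constant in the width, at every dimension, depth and correlation (Theorem 2). For fixed $\rho$ and a fixed small bias, the width is $\Theta(d^{5/4})$ with one hidden layer. It is $\Theta(d^{9/8})$ with the two hidden layers used in CCMI.

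**Calibration does not help.** The lower bound holds for smooth densities with bounded log-Hessians and a uniformly curved log-ratio (Theorem 1). Its form is unchanged if an arbitrary function is applied to as many as $d/2$ network outputs.

**Divergence based versus difference based CMI estimation.** For Gaussian data and an exact generator, the least bias does not depend on the dimension of $Z$ (Theorem 3). In a Gaussian model where that bias is small, the difference of two optimized MI estimates can be exactly zero (Theorem 4).

**Approximation in mean square.** For smooth strongly convex targets on the cube, we strengthen the Safran–Shamir bound to $c\lambda^2d(1+18m/d)^{-4L}$ (Theorem 5). At fixed $L$ and $m\ge d$, this exceeds $\lambda^2m^{-4L}$ by a factor of order $d^{4L+1}$. For the squared norm and $m\ge24d$, it is optimal up to a constant in the width.

The upper bounds are explicit constructions. We do not claim that cross-entropy training finds them.

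## 2 Bias of Classifier Based Estimation

**Definition 1.** A *network* with hidden widths $\mathbf m=(m_1,\dots,m_L)$ computes $h_0=x$ and $h_l=(W_lh_{l-1}+b_l)_+\in\mathbb R^{m_l}$. Its outputs are affine functions of $h_L$. All weights are arbitrary real numbers. It has *width $m$* if every $m_l\le m$. We write

$$R_k(\mathbf m)=\prod_{l=1}^L\Big(1+\frac{18m_l}{k}\Big)^{-4}.$$

### 2.1 The Donsker–Varadhan Gap

Let $p,q$ be positive densities with finite divergence, and put $f^*=\log(p/q)$. A classifier with predicted probability $\gamma$ has logit $f=\log\frac{\gamma}{1-\gamma}$. From $n$ i.i.d. test samples of each distribution, CCMI computes

$$\hat D_n=\frac1n\sum_i f(x_i^p)-\log\Big(\frac1n\sum_i e^{f(x_i^q)}\Big).\tag{1}$$

Call $f$ *admissible* if $\mathbb E_p|f|$ and $\mathbb E_qe^f$ are finite. In that case (1) converges almost surely to $\mathrm{DV}(f)=\mathbb E_pf-\log\mathbb E_qe^f$. This is also the objective of MINE (Belghazi et al. 2018).

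**Definition 2.** The *bias* of an admissible $f$ is $G(f)=D_{KL}(p\|q)-\mathrm{DV}(f)$.

With $q_f=qe^f/\mathbb E_qe^f$, direct substitution gives

$$G(f)=D_{KL}(p\|q_f)=\log\mathbb E_pe^{f-f^*}-\mathbb E_p(f-f^*).\tag{2}$$

**Lemma 1 (Conditioning).** *Split the input as $(x',x'')$. Then $G(f)$ is at least the $p$-average over $x''$ of the bias of $f(\cdot,x'')$ for the pair $p(\cdot|x''),\,q(\cdot|x'')$.*

*Proof.* The conditional density $q_f(\cdot|x'')$ is proportional to $q(\cdot|x'')e^{f(\cdot,x'')}$. Apply the chain rule to $D_{KL}(p\|q_f)$ and drop the marginal term. ∎

Fixing some inputs of a network leaves a network with the same widths. So the least bias is unchanged if we append coordinates that have the same law under $p$ and $q$ and are independent of the rest under both. We call these *nuisance coordinates*. The least bias is also unchanged by an invertible affine change of the input.

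### 2.2 Correlated Gaussians

Let $(X_i,Y_i)$, $1\le i\le d$, be independent bivariate Gaussian pairs with standard marginals and correlations $\rho_i\in(0,1)$. Let $p$ be the joint law and $q$ the product of the laws of $X$ and $Y$. Put

$$u_i=\frac{x_i+y_i}{\sqrt{2(1+\rho_i)}},\qquad v_i=\frac{x_i-y_i}{\sqrt{2(1-\rho_i)}}.$$

These $2d$ coordinates are independent under both laws. They are standard under $p$. Under $q$ their variances are $1/(1+\rho_i)$ and $1/(1-\rho_i)$. Hence

$$f^*=\sum_i\frac{\rho_i}{2}(u_i^2-v_i^2)+\text{const}.\tag{3}$$

Networks grow at most linearly, so all of them are admissible here.

When every $\rho_i=\rho$, we have $I(X;Y)=dI_\rho$ with $I_\rho=-\frac12\log(1-\rho^2)\ge\rho^2/2$. Let $B_{m,L}(d)$ be the infimum of $G$ over scalar networks with $L$ hidden layers of width $m$, and set $B_{m,L}(0)=0$.

## 3 Limits of Classifier Based MI Estimation

### 3.1 Width and Depth

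The lower bound uses two assumptions.

- **(B1)** $p$ and $q$ are positive $C^\infty$ densities on $\mathbb R^d$, and $p$ has moments of all orders. The Hessians of $\log p$ and $\log q$ have operator norm at most $1$.
- **(B2)** For some $\lambda>0$, either $\nabla^2f^*\succeq\lambda I$ everywhere or $\nabla^2f^*\preceq-\lambda I$ everywhere.

**Theorem 1.** *Assume (B1) and (B2). Let $F_0,\dots,F_r$ be the outputs of a network with hidden widths $\mathbf m$, where $0\le r<d$, and put $k=d-r$. Let $\psi$ be any Borel function such that $f=F_0+\psi(F_1,\dots,F_r)$ is admissible. Then*

$$G(f)\ \ge\ \frac{\lambda^2k}{17000}\,R_k(\mathbf m).$$

The case $r=0$ is an ordinary network logit.

*Proof sketch.* On each linear region, form the Hessian $H$ of a logarithmic barrier of the pre-activations. The matrix $H^{-1}$ measures how far the input can move before a neuron switches. Integration by parts bounds the variance of $f-f^*$ below in terms of $\log\det H$, with the factor $k$ of a cube. Each layer adds at most $2k\log(1+18m_l/k)$ to the mean of $\log\det H$. An exponential tilt turns the variance bound into a bound on (2). Section 7 has the full proof.

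**Theorem 2.** *Let $d,L\ge1$ and $0<\rho<1$. For $m\ge24d$,*

$$d\rho^2\Big(\frac{d}{230\,m}\Big)^{4L}\ \le\ B_{m,L}(d)\ \le\ d\rho^2\Big(\frac{100\,d}{m}\Big)^{4L}.$$

*For $0<\epsilon\le d\rho^2/4$, the least width $m^*$ with $B_{m^*,L}(d)\le\epsilon$ satisfies*

$$\frac{d}{230}\Big(\frac{d\rho^2}{\epsilon}\Big)^{1/(4L)}\ \le\ m^*\ \le\ 101\,d\Big(\frac{d\rho^2}{\epsilon}\Big)^{1/(4L)}.$$

The upper bound gives each coordinate its own subnetwork. Sharing neurons among coordinates therefore saves at most a constant factor in width.

The bound also applies when the information is small. For $\rho^2=1/d$ and $d\ge2$, the MI is below one nat. A bias $\epsilon\le1/4$ still needs width of order $d\,\epsilon^{-1/(4L)}$.

### 3.2 Probability Calibration

Mukherjee et al. suggest better calibration as a way to improve the estimate. Temperature scaling, isotonic regression and clipping all apply a function to the network output, so Theorem 1 covers them. Their Theorem 2 says that (1) is unlikely to overshoot the truth. Part (b) below shows that it is likely to undershoot once the test set is large.

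**Corollary 1.** *Take $d$ Gaussian pairs with correlation $\rho$. Let $F$ be a network with hidden widths $\mathbf m$ and $r<d$ outputs, and put $\Gamma=\rho^2(d-r)R_{d-r}(\mathbf m)/17000$.*

*(a) The KL-divergence between the laws of $F$ under $p$ and under $q$ is at most $I(X;Y)-\Gamma$.*

*(b) Let the predicted probability be any Borel function of $F$ with values in $[\tau,1-\tau]$. If the classifier is chosen independently of the test samples, then for every $\epsilon>0$,*

$$\Pr\big(\hat D_n\le I(X;Y)-\Gamma+\epsilon\big)\ \ge\ 1-2e^{-n\epsilon^2\tau^4/2}.$$

For $r\le d/2$ and width $m\ge d$, we have $\Gamma\ge d\rho^2(d/(510m))^{4L}$. The single number $f^*$ retains the entire divergence. Even so, $d/2$ ReLU outputs lose as much as one output does, up to a constant in the width.

## 4 Limits of CMI Estimation

### 4.1 Divergence Based Estimation

Here the classifier separates $p(x,y,z)$ from $q=p(x,z)p(y|z)$, and we grant it an exact generator for $p(y|z)$. The *partial canonical correlations* are the canonical correlations of $X-\mathbb E[X|Z]$ and $Y-\mathbb E[Y|Z]$.

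**Theorem 3.** *Let $(X,Y,Z)$ be a non-degenerate Gaussian vector with nonzero partial canonical correlations $\rho_1\ge\dots\ge\rho_d$, where $d\ge1$. The least bias over networks with $L$ hidden layers of width $m$ depends on the distribution only through these numbers. For $m\ge24d$ it lies between*

$$d\rho_d^2\Big(\frac d{230\,m}\Big)^{4L}\quad\text{and}\quad d\rho_1^2\Big(\frac{100\,d}m\Big)^{4L}.$$

The CMI experiments of Mukherjee et al. use scalar $X$ and $Y$. For Gaussian data this forces $d\le1$, however large $Z$ is. Theorem 3 agrees with the insensitivity to dimension that they observe. It also shows that, at fixed architecture, this insensitivity does not extend to many conditionally dependent coordinates of $X$ and $Y$.

### 4.2 Difference Based Estimation

The other route subtracts an estimate of $I(X;Z)$ from one of $I(X;Y,Z)$. A difference of lower bounds need not be a bound (Molavipour et al. 2020), and the errors of two arbitrary classifiers can cancel by accident. We therefore study the ideal version, in which each term is the supremum of $\mathrm{DV}$ over networks with $L$ hidden layers of width $m$.

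In *model $j$*, let $X=(X_0,\dots,X_j)$, $Y=(Y_0,\dots,Y_j)$ and $Z=(Z_i,Z_i')_{i=1}^j$. The pairs $(X_0,Y_0)$, $(X_i,Z_i)$ and $(Y_i,Z_i')$ are independent Gaussian pairs with correlation $\rho$. The model is symmetric in $X$ and $Y$, and $I(X;Y|Z)=I_\rho$ for every $j$. Let $\Delta_j$ be the ideal difference estimate.

**Theorem 4.** *We have $\Delta_j\le I_\rho$ for all $j$, and $\Delta_j=0$ for $j\ge m$. For $1\le N\le m/24$,*

$$\rho^2\Big(\frac N{230\,m}\Big)^{4L}\ \le\ \frac1N\sum_{j=0}^{N-1}(I_\rho-\Delta_j)\ \le\ \rho^2\Big(\frac{100\,N}m\Big)^{4L}.$$

For $m\ge24$, Theorem 3 gives the divergence based method a bias of at most $\rho^2(100/m)^{4L}$ in every one of these models. The difference method thus pays a factor of order $N$ in width for dependence on $Z$ that contributes nothing to the CMI.

## 5 Application to Function Approximation

**Theorem 5.** *Let $\mu$ be the standard Gaussian law on $\mathbb R^d$ or the uniform law on $(0,1)^d$. Let $g$ be $C^\infty$ on that domain, with $\nabla^2g\succeq\lambda I$ for some $\lambda>0$ and with $g,\nabla g,\nabla^2g$ polynomially bounded. Every scalar network $f$ with hidden widths $\mathbf m$ satisfies*

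$$\mathbb E_\mu(f-g)^2\ \ge\ 10^{-6}\lambda^2\,d\,R_d(\mathbf m).$$

*For $g=|x|^2$ and $m\ge24d$, some network with $L$ hidden layers of width $m$ has $\mathbb E_\mu(f-g)^2\le d(100d/m)^{4L}$.*

## 6 Conclusion and Future Directions

On correlated Gaussians, the least bias per coordinate of a ReLU classifier is governed by the ratio $m/d$ and decays with exponent $4L$. Larger weights, a different training loss and recalibration do not change this law.

The result is specific to piecewise linear networks: by (3), quadratic features have zero bias on this example. Our constants are not optimized, and they are too loose to predict numerical errors at practical sizes. It remains open to find the exact constant, to match the bounds for very unequal correlations, and to decide whether gradient training attains the law.

## 7 Supplementary: The Lower Bound

### Notation

A *cell* in $\mathbb R^k$ is given by a finite, possibly empty list of non-constant affine functions $s_1,\dots,s_N$. It is a nonempty open set $K$ consisting of all points where these functions have prescribed strict signs. On $K$ define

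$$a_j=\frac{\nabla s_j}{s_j},\qquad H=I+\sum_ja_ja_j^\top,\qquad V=\tfrac12\log\det H\ge0,\qquad T[h]=\sum_j(a_j\cdot h)\,a_ja_j^\top.$$

Write $D_h$ for a directional derivative and $Du$ for the Jacobian of a vector field $u$. Since $D_ha_j=-(a_j\cdot h)a_j$, we have $D_hH=-2T[h]$. Also $T[h]u=T[u]h$.

- Vectors have the local norm $\|u\|=(u^\top Hu)^{1/2}$. Gradients have the dual norm $\|b\|_*=(b^\top H^{-1}b)^{1/2}\le|b|$.
- *Normalized coordinates* at a point are linear coordinates in which $H=I$ at that point. Frobenius norms $\|\cdot\|_F$ are always taken in these coordinates.
- A function on $K$ is *tame* if its absolute value is at most a polynomial in $|x|$.
- A probability density $e^{-U}$ on $K$ is *regular* if it has moments of all orders, $U$ is $C^\infty$, $\|\nabla U\|_*$ is tame, and $-4H\preceq\nabla^2U\preceq4H$.
- For such a density put $\delta u=u\cdot\nabla U-\operatorname{div}u$. For a scalar function $g$, we then have $\delta(gu)=g\,\delta u-u\cdot\nabla g$.

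In Lemmas 3–5, expectations refer to a regular density on a cell in $\mathbb R^k$.

### Intuition of Proof

The barrier blows up at the boundary of a linear region, so integration by parts produces no boundary terms. The jumps in the gradient of the network never enter, which is why no bound on the weights is needed. Lemma 4 shows that small error forces $V$ to be large. Lemmas 5 and 6 show that a small network cannot make $V$ large on average.

The matrix $H$ is a regularized form of the metric of Dikin (1967), and $V$ is the volumetric barrier of Vaidya (1996). The estimates in Lemma 2 are known (Anstreicher 1997; Laddha et al. 2020), and Lemma 3 is a form of the classical Bochner identity. We include proofs for completeness.

**Lemma 2 (Barrier Estimates).** *We have $\|T[h]\|_F\le\|h\|$, $\ \|\nabla V\|_*\le\sqrt k$ and $0\preceq\nabla^2V\preceq3H$.*

*Proof.* Use normalized coordinates, so that $\sum_ja_ja_j^\top\preceq I$. Put $\sigma_j=|a_j|^2$ and $\alpha_j=a_j\cdot h$. Then

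$$\sigma_j\le1,\qquad\sum_j\sigma_j\le k,\qquad\sum_i(a_i\cdot a_j)^2\le\sigma_j,\qquad\sum_j\alpha_j^2\le|h|^2.$$

Using $2\alpha_i\alpha_j\le\alpha_i^2+\alpha_j^2$,

$$\|T[h]\|_F^2=\sum_{i,j}\alpha_i\alpha_j(a_i\cdot a_j)^2\le\sum_j\sigma_j\alpha_j^2\le|h|^2.$$

Next, $D_hV=-\operatorname{tr}T[h]=-\sum_j\sigma_j\alpha_j$, whose absolute value is at most $\sqrt k\,|h|$. Finally, $D_h^2H=6\sum_j\alpha_j^2a_ja_j^\top$, so

$$D_h^2V=3\sum_j\sigma_j\alpha_j^2-2\|T[h]\|_F^2\in[0,3|h|^2].\qquad∎$$

**Lemma 3 (Integration by Parts).** *Let $u$ be a smooth vector field with $\|u\|$ and $\delta u$ tame. Then $\mathbb E\,\delta u=0$. If $\|Du\|_F$ is also tame, then*

$$\mathbb E(\delta u)^2\le\mathbb E\|Du\|_F^2+4\,\mathbb E\|u\|^2.$$

*Proof.* The function $\phi=|x|^2/2-\sum_j\log|s_j|$ has compact sublevel sets in $K$, and $\|\nabla\phi\|_*\le|x|+N$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Integration by parts with compact support gives

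$$\mathbb E[\chi(\phi/t)\,\delta u]=t^{-1}\,\mathbb E[\chi'(\phi/t)\,u\cdot\nabla\phi].$$

The right side is $O(1/t)$. Letting $t\to\infty$ proves the first claim, by dominated convergence.

For the second claim, differentiation gives

$$u\cdot\nabla\delta u=u^\top\nabla^2U\,u+\nabla U\cdot(Du)u-u\cdot\nabla\operatorname{div}u,$$

$$\delta\big((Du)u\big)=\nabla U\cdot(Du)u-\operatorname{tr}\big((Du)^2\big)-u\cdot\nabla\operatorname{div}u.$$

Therefore

$$\delta\big((\delta u)u+(Du)u\big)=(\delta u)^2-u^\top\nabla^2U\,u-\operatorname{tr}\big((Du)^2\big).$$

The field on the left has tame norm, and the right side is tame. Apply the first claim, and use $\operatorname{tr}((Du)^2)\le\|Du\|_F^2$. ∎

**Lemma 4 (Variance on a Cell).** *Let $g$ be smooth on $K$, with $g,\nabla g,\nabla^2g$ tame and $\nabla^2g\succeq\lambda I$ for some $\lambda>0$. Then*

$$\operatorname{Var}g\ \ge\ \frac{\lambda^2k}{307}\exp\Big(-\frac{4\,\mathbb EV}{k}\Big).$$

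*Proof.* For any smooth $\varphi$, the field $y=H^{-1}\nabla\varphi$ has Jacobian

$$Dy=H^{-1}\big(\nabla^2\varphi+2T[y]\big).\tag{4}$$

Put $S=U+2V$ and $w=H^{-1}\nabla S$. Since $\operatorname{tr}(H^{-1}T[y])=-y\cdot\nabla V$, taking the trace in (4) gives

$$\delta(H^{-1}\nabla\varphi)=w\cdot\nabla\varphi-\operatorname{tr}(H^{-1}\nabla^2\varphi).\tag{5}$$

By Lemma 2, $\|w\|$ is tame and $-10H\preceq\nabla^2S\preceq10H$. With $\varphi=S$, equation (5) reads $\delta w=\|w\|^2-\operatorname{tr}(H^{-1}\nabla^2S)$. So $\delta w$ is tame, and Lemma 3 gives $\mathbb E\|w\|^2\le10k$.

By (4) and Lemma 2, $\|Dw\|_F\le10\sqrt k+2\|w\|$. Lemma 3 now yields

$$\mathbb E(\delta w)^2\le(10+2\sqrt{10})^2k+40k\le307k.$$

We may assume $\mathbb Eg=0$. By (5),

$$\delta(H^{-1}\nabla g+gw)=g\,\delta w-\operatorname{tr}(H^{-1}\nabla^2g).$$

The field has tame norm and the right side is tame. Lemma 3 and Cauchy–Schwarz give

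$$\lambda\,\mathbb E\operatorname{tr}H^{-1}\le\mathbb E[g\,\delta w]\le\sqrt{307k\operatorname{Var}g}.$$

The arithmetic–geometric mean inequality gives $\operatorname{tr}H^{-1}\ge ke^{-2V/k}$. Jensen's inequality completes the proof. ∎

The next lemma says that a typical point is not close to a given hyperplane in the local metric. Hanin and Rolnick (2019) estimate Euclidean distances to region boundaries for networks with random parameters. Here the hyperplane is arbitrary.

**Lemma 5 (One Neuron).** *Let $s$ be any non-constant affine function, and put $\xi=s/\|\nabla s\|_*$. For every $t>0$,*

$$\mathbb E\log\big(1+(t\xi)^{-2}\big)\le4\pi/t.$$

*Proof.* Put $\varrho=\|\nabla s\|_*$ and $u=H^{-1}\nabla s/\varrho$, so that $\|u\|=1$. From (4) we get $D_h\log\varrho=u^\top T[u]h$. In normalized coordinates it follows that $Du=(2I-uu^\top)T[u]$. Thus $\|Du\|_F\le2$ and $\delta u$ is tame. Lemma 3 gives $\mathbb E(\delta u)^2\le8$. Moreover,

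$$u\cdot\nabla\xi=1-\xi\,u^\top T[u]u\ge1-|\xi|.$$

Fix $0<\epsilon<\epsilon'<1$. Choose a smooth odd $\chi$ with $0\le\chi'\le1$, such that $\chi'=1$ on $[-\epsilon,\epsilon]$ and $\chi'=0$ outside $[-\epsilon',\epsilon']$. Applying Lemma 3 to $\chi(\xi)u$,

$$(1-\epsilon)\Pr(|\xi|\le\epsilon)\le\mathbb E[\chi'(\xi)\,u\cdot\nabla\xi]=\mathbb E[\chi(\xi)\,\delta u]\le\sqrt8\,\epsilon'.$$

Letting $\epsilon'\downarrow\epsilon$ gives $\Pr(|\xi|\le\epsilon)\le(\sqrt8+1)\epsilon\le4\epsilon$. This bound is trivial for $\epsilon\ge1$. Since $\log(1+(t\epsilon)^{-2})$ decreases to zero in $\epsilon$, the expectation in the lemma is at most

$$4\int_0^\infty\log\big(1+(t\epsilon)^{-2}\big)\,d\epsilon=4\pi/t.\qquad∎$$

Now fix a network on a cell $K_0\subseteq\mathbb R^d$, which we call the cell of level $0$. On a cell of level $l-1$, the pre-activations of layer $l$ are affine. Append the non-constant ones to its list, and split the cell by their signs. This defines the cells of level $l$. They are finite in number and partition $K_0$ up to a null set. Let $H_l(x)$ be the matrix of the level-$l$ cell containing $x$.

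**Lemma 6 (All Layers).** *Fix a regular density on $K_0$. For each level-$L$ cell $K$, choose a $k$-dimensional subspace $E_K$. On $K$, let $V=\frac12\log\det(H_L|_{E_K})$, where the restriction is that of the quadratic form. Then*

$$\mathbb EV\le\tfrac12\mathbb E\log\det H_0+k\sum_{l=1}^L\log\Big(1+\frac{18m_l}k\Big).$$

*Proof.* Fix $l$. For each function $s_j$ appended at layer $l$, let $\xi_j=s_j/\|\nabla s_j\|_*$, using the norm of $H_{l-1}$. The density conditioned on a level-$(l-1)$ cell is regular there, because $H_{l-1}\succeq H_0$. So Lemma 5 applies to each $\xi_j$ on that cell.

At a point of $K$, let $A=H_{l-1}|_{E_K}$. Let $c_j$ be $A^{-1/2}$ applied to the projection of $\nabla s_j/s_j$ onto $E_K$. Restricting a linear functional cannot increase its norm, so $|c_j|\le1/|\xi_j|$. For $t\ge1$, the matrix determinant lemma gives

$$\frac{\det(H_l|_{E_K})}{\det A}=\det\Big(I+\sum_jc_jc_j^\top\Big)\le t^{2k}\det\Big(I+t^{-2}\sum_jc_jc_j^\top\Big)\le t^{2k}\prod_j\big(1+(t\xi_j)^{-2}\big).$$

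The last expression does not involve $E_K$. Put $a=2\pi m_l/k$ and $t=\max(1,a)$. By Lemma 5, half the logarithm of the ratio has expectation at most

$$k(\log t+a/t)\le k\log(1+ea)\le k\log(1+18m_l/k).$$

Sum over $l$. Since $H_0\succeq I$, eigenvalue interlacing gives $\det(H_0|_{E_K})\le\det H_0$. ∎

### Proof of Theorem 1

By (B1), $\lambda\le2$. So the claim holds if $G(f)\ge k/4$. Otherwise, fix any $\bar G$ with $G(f)<\bar G<k/4$, and put $\theta=4\bar G/k\in(0,1)$.

**Slices.** Take $K_0=\mathbb R^d$ with the empty list. Then $H_0=I$ and $p$ is regular. On a level-$L$ cell $K$, all outputs are affine. Choose $E_K$ of dimension $k=d-r$ orthogonal to the gradients of $F_1,\dots,F_r$.

Call each nonempty set $K\cap(x+E_K)$ a *slice*. The function $f$ is affine on every slice. A slice is isometric to a cell in $\mathbb R^k$, whose list consists of the non-constant restrictions of the functions defining $K$. Its matrix is $H_L|_{E_K}$, so its volumetric barrier is the function $V$ of Lemma 6. That lemma gives

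$$\exp(-4\,\mathbb E_pV/k)\ge R_k(\mathbf m).\tag{6}$$

**A damped tilt.** Put $\eta=f-f^*-\mathbb E_p(f-f^*)$, so that $G(f)=\log\mathbb E_pe^\eta$ by (2). Tilting $p$ by $e^{t\eta}$ alone could move mass to points where $V$ is large, so we also penalize $V$. With $\bar V=V-\mathbb E_pV$, define for $0<t<1$

$$\Lambda(t)=\log\mathbb E_pe^{t\eta-\theta\bar V},\qquad\nu_t=p\,e^{t\eta-\theta\bar V-\Lambda(t)}.$$

Jensen's inequality gives $\log\mathbb E_pe^{t\eta}\le tG(f)\le\bar G$ and $0\le\Lambda\le\bar G+\theta\,\mathbb E_pV$. The function $\Lambda$ is smooth on $(0,1)$, with $\Lambda''(t)=\operatorname{Var}_{\nu_t}\eta$.

By Hölder's inequality, $\nu_t$ has moments of all orders. So does its conditional law on almost every slice. That conditional law has potential

$$U=-(1-t)\log p-t\log q-tf+\theta V+\text{const}.$$

Along the slice, (B1) and Lemma 2 show that $-I\preceq\nabla^2U\preceq I+3\theta H$ and that $\|\nabla U\|_*$ is tame. The conditional law is therefore regular.

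By (B1) and (B2), Lemma 4 applies on the slice to $\eta$ or to $-\eta$. Use the law of total variance, then Jensen's inequality over slices, then (6). This gives

$$\Lambda''(t)\ge A\exp\Big(-\frac{4\,\mathbb E_{\nu_t}\bar V}k\Big),\qquad A=\frac{\lambda^2k}{307}R_k(\mathbf m).\tag{7}$$

The expectation in (7) is finite because $Ve^{-\theta V}$ is bounded. By Jensen's inequality again,

$$\bar G\ge\log\mathbb E_pe^{t\eta}=\Lambda(t)+\log\mathbb E_{\nu_t}e^{\theta\bar V}\ge\Lambda(t)+\theta\,\mathbb E_{\nu_t}\bar V.$$

Hence $-4\,\mathbb E_{\nu_t}\bar V/k\ge\Lambda(t)/\bar G-1$. By (7), the bounded nonnegative function $y=\Lambda/\bar G$ satisfies

$$y''\ge a\,e^y\ \text{ on }(0,1),\qquad a=\frac A{e\bar G}.$$

**Comparison.** We finish with the comparison argument of Keller (1957) and Osserman (1957). The function

$$y_0(t)=\log\frac{2\pi^2}{a\sin^2\pi t}$$

satisfies $y_0''=ae^{y_0}$ and tends to $+\infty$ at both endpoints. So $y-y_0$ attains its maximum at an interior point. At that point $ae^y\le y''\le y_0''=ae^{y_0}$. The maximum is therefore at most zero.

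Evaluating at $t=1/2$ gives $0\le\log(2\pi^2/a)$, that is, $\bar G\ge A/(2\pi^2e)$. Let $\bar G\downarrow G(f)$, and note that $2\pi^2e\cdot307<17000$. ∎

## 8 Supplementary: The Construction and Remaining Proofs

The construction uses the folding maps of Telgarsky (2016) and the squaring method of Yarotsky (2017). We allocate geometrically fewer neurons to intervals farther from the origin. This avoids a logarithmic loss from the Gaussian tails.

**Lemma 7 (Squaring).** *For integers $J,L\ge1$, there is a network $h:\mathbb R\to\mathbb R$ with $L$ hidden layers of width $6\cdot2^J$ such that $x^2-h(x)=\omega(x)^2$ for a function $\omega\ge0$. For a standard Gaussian $x$,*

$$\mathbb E\big[\omega^4e^{\omega^2/2}\big]\le(4/2^J)^{4L}.$$

*Also, $\omega^4\le(4/2^J)^{4L}$ on $[0,1]$.*

*Proof.* For $\Delta>0$ and even $k$, let $\Phi_{\Delta,k}(t)$ be the distance from $t\in[0,\Delta]$ to $(2\Delta/k)\mathbb Z$. It vanishes at $0$ and $\Delta$, and it is at most $\min(t,\Delta/k)$. Both $\Phi_{\Delta,k}(t)$ and $t^2-\Phi_{\Delta,k}(t)^2$ are continuous, vanish at $0$, and are affine between consecutive multiples of $\Delta/k$. So both are linear combinations of the $k$ neurons $(t-i\Delta/k)_+$, $0\le i<k$.

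Put $b=\sqrt{8L}$ and $k_j=2^{J-j}$ for $0\le j<J$. Define

$$t_{j,0}=\min\{(|x|-jb)_+,\,b\},\qquad t_{j,l}=\Phi_{bk_j^{1-l},\,k_j}(t_{j,l-1}),$$

$$h(x)=\sum_{j<J}\Big(2jb\,t_{j,0}+\sum_{l=1}^L\big(t_{j,l-1}^2-t_{j,l}^2\big)\Big).$$

In the first layer, index $j$ needs only the $2(k_j+1)\le3k_j$ neurons $(\pm x-jb-ib/k_j)_+$ with $0\le i\le k_j$. Each later layer needs $k_j$ neurons for index $j$, and two more in total to carry the running sum. Since $\sum_jk_j=2^{J+1}-2$, the width is at most $6\cdot2^J$.

We have $x^2=\sum_j(2jb\,t_{j,0}+t_{j,0}^2)+(|x|-Jb)_+^2$. Hence

$$x^2-h(x)=\sum_jt_{j,L}^2+(|x|-Jb)_+^2.$$

Moreover, $t_{j,L}=0$ unless $jb<|x|<(j+1)b$. On that range, $\omega\le\min(|x|-jb,\ bk_j^{-L})$. For $|x|\ge Jb$, we have $\omega=|x|-Jb$. It follows that

$$\mathbb E\big[\omega^4e^{\omega^2/2}\big]\le\sqrt{\frac2\pi}\Big(b^5\sum_{j<J}2^{-4L(J-j)}e^{-4Lj^2}+e^{-4LJ^2}\int_0^\infty y^4e^{-Jby}\,dy\Big).$$

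The sum is at most $2^{-4LJ}\sum_{j\ge0}(2/e)^{4j}\le1.42\cdot2^{-4LJ}$. The integral equals $24/(Jb)^5<1$. The right side is thus at most $207L^{5/2}2^{-4LJ}\le256^L2^{-4LJ}$.

On $[0,1]$, we have $\omega^4\le64L^22^{-4LJ}\le256^L2^{-4LJ}$. ∎

**Lemma 8 (Saturation).** *For $d$ Gaussian pairs with correlation $\rho$, let $M(d)=dI_\rho-B_{m,L}(d)$ be the supremum of $\mathrm{DV}$. Then $M(d)=M(m)$ for $d\ge m$.*

*Proof.* Ignoring coordinates gives $M(d)\ge M(m)$. Both $p$ and $q$ are invariant under separate orthogonal transformations of $u$ and $v$. The first layer has at most $m$ weight vectors. After such transformations, the network depends only on $(u_i,v_i)_{i\le m}$. Hence $M(d)\le M(m)$. ∎

### Proof of Theorem 2

We prove the bias bounds for arbitrary correlations $\rho_1\ge\dots\ge\rho_d>0$.

**Lower bound.** Condition on $u$. The laws of $v$ under $p$ and $q$ satisfy (B1) and (B2) with $\lambda=\rho_d$. For admissible $f=F_0+\psi(F_1,\dots,F_r)$, Lemma 1 and Theorem 1 give

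$$G(f)\ge\frac{\rho_d^2\,(d-r)}{17000}R_{d-r}(\mathbf m).\tag{8}$$

If $m\ge d/2$, then $1+18m/d\le20m/d$. Since $20\cdot17000^{1/4}<230$, the case $r=0$ yields

$$G(f)\ge d\rho_d^2\big(d/(230m)\big)^{4L}\qquad(m\ge d/2).\tag{9}$$

**Upper bound.** For $m\ge24d$, take the largest $J$ with $12d\,2^J\le m$. Then $J\ge1$ and $4/2^J<96d/m$. With $h$ from Lemma 7, the network

$$f=\sum_i\frac{\rho_i}2\big(h(u_i)-h(v_i)\big)$$

has width at most $m$. By (3), $f-f^*$ is a constant plus $2d$ terms $\zeta=\pm\rho_i\omega^2/2$, which are independent under $p$. Each term contributes to (2) the amount

$$\log\mathbb Ee^\zeta-\mathbb E\zeta\le\mathbb E[e^\zeta-1-\zeta]\le\tfrac12\mathbb E\big[\zeta^2e^{|\zeta|}\big]\le\frac{\rho_i^2}8\Big(\frac{96d}m\Big)^{4L}.$$

Summing gives

$$G(f)\le d\rho_1^2(100d/m)^{4L}.\tag{10}$$

**Least width.** Now let every $\rho_i=\rho$. By (10), the width $\lceil100d(d\rho^2/\epsilon)^{1/(4L)}\rceil$ suffices. Conversely, Lemma 8 gives $B_{m,L}(d)\ge(d-m)\rho^2/2$ for $m\le d$. A bias of at most $\epsilon\le d\rho^2/4$ therefore forces $m\ge d/2$. The lower bound on $m^*$ then follows from (9). ∎

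### Proof of Corollary 1

By the Donsker–Varadhan representation, the divergence in (a) is the supremum of $\mathrm{DV}(\psi(F))$ over bounded Borel $\psi$. Apply (8) with $F_0=0$.

For (b), condition on the classifier. By (8), its logit satisfies $\mathrm{DV}(f)\le I(X;Y)-\Gamma$. The range of $f$ has length at most $\tau^{-2}$, and $e^f\in[\tau,1/\tau]$. By Hoeffding's inequality, each of the following events has probability at most $e^{-n\epsilon^2\tau^4/2}$:

- the sample mean of $f$ exceeds $\mathbb E_pf$ by more than $\epsilon/2$;
- the sample mean of $e^f$ falls below $\mathbb E_qe^f$ by more than $\tau\epsilon/2$.

The logarithm is $1/\tau$-Lipschitz on $[\tau,\infty)$. Outside these events, $\hat D_n\le\mathrm{DV}(f)+\epsilon$. ∎

### Proof of Theorem 3

Under both $p$ and $q$, the residuals $X-\mathbb E[X|Z]$ and $Y-\mathbb E[Y|Z]$ are jointly independent of $Z$. Under $q$ they are also independent of each other, with unchanged marginals. Pass to canonical coordinates for the residuals. This invertible affine change turns the problem into that of Section 2.2 with correlations $\rho_1,\dots,\rho_d$, together with nuisance coordinates. Remove the nuisance coordinates by Lemma 1, and apply (9) and (10). ∎

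### Proof of Theorem 4

Apart from nuisance coordinates, $I(X;Y,Z)$ is the problem with $j+1$ pairs and $I(X;Z)$ is the problem with $j$ pairs. So $\Delta_j=M(j+1)-M(j)$, which vanishes for $j\ge m$ by Lemma 8. Also,

$$I_\rho-\Delta_j=B_{m,L}(j+1)-B_{m,L}(j).$$

This is nonnegative by Lemma 1, on conditioning on one pair. The sum over $j<N$ telescopes to $B_{m,L}(N)$, and Theorem 2 applies. ∎

### Proof of Theorem 5

For the Gaussian law, take $K_0=\mathbb R^d$, so that $H_0=I$. For the cube, use the list $x_i,\,1-x_i$. Then $H_0$ is diagonal with entries

$$1+x_i^{-2}+(1-x_i)^{-2}\le\big(x_i(1-x_i)\big)^{-2},$$

so $\frac12\mathbb E\log\det H_0\le2d$. In both cases $\mu$ is regular on $K_0$, and its conditional law on each level-$L$ cell is regular.

Apply Lemma 4 to $g-f$ on each level-$L$ cell. The law of total variance, Jensen's inequality and Lemma 6 with $k=d$ give

$$\mathbb E_\mu(f-g)^2\ge\operatorname{Var}_\mu(f-g)\ge\frac{e^{-8}}{307}\lambda^2d\,R_d(\mathbf m)\ge10^{-6}\lambda^2d\,R_d(\mathbf m).$$

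For the upper bound, choose $J$ as in the proof of Theorem 2 and put $f=\sum_i\big(h(x_i)+\mathbb E_\mu\,\omega(x_i)^2\big)$. The coordinates are independent, so Lemma 7 gives

$$\mathbb E_\mu\big(f-|x|^2\big)^2=d\operatorname{Var}\big(\omega(x_1)^2\big)\le d(96d/m)^{4L}.\qquad∎$$
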